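\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\oracle}{\mathcal{O}_{\mathrm{int}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dOpt}{\theta_{\mathrm D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
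\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{The Exact Rates of an SDP and Their Computation\\ with an Interior Point Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Facial reduction detects the pathologies of a semidefinite program (SDP), but it
gives only bounds on their severity. We find the invariant that measures them
exactly. Every subspace of symmetric $n\times n$ matrices has a unique
\emph{exponent matrix}, characterized by two Slater conditions on the leading parts
of the subspace and of its orthogonal complement. Exponent matrices give the best
H\"older exponent in the error bound on bounded sets, and the exact order of growth
of the smallest almost feasible and almost optimal solutions. We characterize their
possible spectra: these lie in $[0,1]$, and each eigenvalue other than $0$ and $1$ is
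the midpoint of two other eigenvalues. We then show that, for arbitrary real data, all
these rates can be computed with polynomially many exact arithmetic operations and
calls to an oracle that exactly solves primal and dual strongly feasible SDPs of
polynomial size. Finally, exponent matrices partition the space of instances into
finitely many immersed manifolds of explicit codimension. It follows that singularity
degree $d$ occurs only in codimension $\Omega(d^3)$, and this order is sharp.

\medskip\noindent\textbf{Keywords:} semidefinite programming, facial reduction, error
bounds, weak infeasibility, singularity degree.
\end{abstract}

\section{Introduction}
We study the primal and dual semidefinite programs
\begin{align}
&\inf_x\ \{\ip{c}{x} \mid \A x=b,\ x\in\Sym^n_+\}, \tag{SDP-P}\label{eq:P}\\
&\sup_y\ \{\ip{b}{y} \mid c-\A^*y\in\Sym^n_+\}. \tag{SDP-D}\label{eq:D}
\end{align}
Here $\Sym^n$ is the space of real symmetric matrices of order $n$, $\Sym^n_+$ is its
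positive semidefinite cone, $c\in\Sym^n$, $b\in\R^m$, and $\A:\Sym^n\to\R^m$ is linear.
Throughout, $\A$ is assumed to be surjective. No constraint qualification is assumed.
The optimal value of \eqref{eq:D} is denoted by $\dOpt$.

Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} proved that \eqref{eq:D} can be
\emph{completely solved} with $O(n)$ calls to an oracle $\oracle$ that accepts only
instances satisfying Slater's condition on both sides. Their algorithm recognizes weak
infeasibility and unattained optimal values. In those cases it returns almost feasible
or almost optimal solutions, whose norms must blow up as the tolerance decreases. This
leaves a quantitative question.
\begin{quote}
\emph{For a given SDP, how large must almost feasible or almost optimal solutions be?
When exact solutions exist, how far from them can approximate solutions be?}
\end{quote}
Semialgebraic geometry says that the answers are power laws, without saying which.
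Facial reduction gives upper bounds through the singularity degree, and these can be
far from the truth. Our goal is the following result.
\begin{quote}
The exponents in these laws can be read from one canonical object, which regularizes
the primal and dual sides simultaneously. This object can be computed exactly, for any
real data, with polynomially many calls to $\oracle$.
\end{quote}

\subsection{Background and previous works}
\begin{itemize}
\item \emph{Error bounds.} The singularity degree $d$ of a feasible system is the least
number of steps that facial reduction \cite{BW,WM} needs. Sturm \cite{Sturm} proved that
bounded points with residual $\eps$ are within $O(\eps^{2^{-d}})$ of the feasible set,
and that this exponent is attained by some instances. Nishijima, Li and Louren\c{c}o
\cite{NLL} give radial versions of such bounds and study their tightness. Pataki
\cite{Pataki} documents large gaps between residuals and true errors in computations.

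\item \emph{Eigenvalue rates.} For a family of central paths, Sremac, Woerdeman and
Wolkowicz \cite{SWW} bound the vanishing eigenvalues from above and show that at least
$d$ different rates occur. Basu and Mohammad-Nezhad \cite{BM} bound the convergence rate
of the central path by algebraic degree arguments.

\item \emph{Normal forms.} Echelon forms built from reducing directions certify
infeasibility \cite{LP} and the failure of strict complementarity \cite{Pataki}. Pataki
and Touzov \cite{PT} use them to derive power inequalities among the variables of
strongly feasible SDPs.

\item \emph{Genericity.} Strict complementarity and nondegeneracy hold for generic data
\cite{AHO}. This does not tell us which pathologies persist in families of instances.
\end{itemize}
To our knowledge, no earlier result identifies the exact exponents of an arbitrary
instance, or characterizes the eigenvalue rates that can occur.

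\subsection{Summary and contributions of this work}
We call $y$ \emph{$\delta$-feasible} if $c-\A^*y+\delta I\succeq0$, and
\emph{$\delta$-optimal} if it is feasible and $\ip{b}{y}\ge\dOpt-\delta$.

\begin{definition}[Rate functions]\label{def:rates}
The rate functions of \eqref{eq:D} are the following functions of a small $\delta>0$.
\begin{enumerate}[$(a)$]
\item If \eqref{eq:D} is feasible, fix a closed ball centered at $0$ whose interior
contains a feasible point. Then $E(\delta)$ is the largest distance from a
$\delta$-feasible point of this ball to the feasible set.
\item If \eqref{eq:D} is weakly infeasible, $R(\delta)$ is the least norm of a
$\delta$-feasible point.
\item If $\dOpt$ is finite and unattained, $R(\delta)$ is the least norm of a
$\delta$-optimal point.
\item If $\dOpt=+\infty$, $R(\delta)$ is the least norm of a feasible point with
$\ip{b}{y}\ge1/\delta$.
\end{enumerate}
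\end{definition}

Our contributions are as follows.
\begin{enumerate}
\item Every subspace $\LL\subseteq\Sym^n$ has a unique \emph{exponent matrix} $\Lambda$,
with $0\preceq\Lambda\preceq I$. Up to constant factors, $\eps^\Lambda$ is the size, in the
semidefinite order, of the largest bounded positive semidefinite matrices within
distance $\eps$ of $\LL$ (Theorem~\ref{thm:main}). We characterize the possible spectra
of $\Lambda$. In particular, for $n\ge2$ the eigenvalues have a common denominator of at
most $2^{n-2}$ (Theorem~\ref{thm:mediated}).

\item Exponent matrices give the best H\"older exponent $\gamma\le1$ for $E$, the exact
order of $R$, and explicit curves of solutions that attain the order of $R$
(Theorems~\ref{thm:error} and~\ref{thm:growth}). The singularity degree cannot serve
this purpose: it is unbounded on a family with $\gamma=1/6$ (Appendix~\ref{app:sd}).

\item The exponent matrix, the rates and the curves can be computed with polynomially
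many arithmetic operations and calls to $\oracle$ (Theorem~\ref{thm:oracle}). This task
includes solving simple stochastic games (Appendix~\ref{app:games}).

\item The subspaces with given discrete invariants form an immersed analytic manifold,
whose codimension we compute (Theorem~\ref{thm:strata}). Singularity degree at least $d$
occurs only in codimension at least $d(d+1)(d-7)/12$, whatever the size of the matrices
(Corollary~\ref{cor:cubic}).
\end{enumerate}

\subsection{Limitations of this work}
We determine exponents and do not estimate the constants in front of them. As in
\cite{LMT}, the oracle and the arithmetic are exact. Our queries have polynomial order,
larger than $n$, and contain doubly exponentially small numbers. We therefore make no
claim about polynomial time in the Turing model or about practical performance. We do not
claim that the manifolds of Theorem~\ref{thm:strata} are embedded, and we do not describe
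their closures.

\subsection{Structure of this paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:weights} constructs the exponent
matrix, and Section~\ref{sec:rates} derives the rates from it. Section~\ref{sec:oracle}
gives the algorithm, and Section~\ref{sec:strata} studies the space of instances.
Sections~\ref{sec:compare} and~\ref{sec:conclusion} contain comparisons and final remarks.
Two examples are given in the appendix.

\section{Preliminary discussion and review of relevant notions}\label{sec:prelim}
We use the trace inner product and the Frobenius norm on $\Sym^n$. For a subspace $\LL$,
the orthogonal projections onto $\LL$ and $\LL^\perp$ are $\Pi$ and $\Pi^\perp$. For positive
functions, $f\asymp g$ means that $f/g$ stays between two positive constants as the
parameter tends to $0$. For positive definite matrix functions, $X\asymp X'$ means that
$C^{-1}X'\preceq X\preceq CX'$ for a constant $C$. Constants may depend on the instance.

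We use standard properties of semialgebraic sets \cite{BPR}. In particular, a positive
semialgebraic function of $\eps>0$ equals $(C+o(1))\eps^a$ as $\eps\to0$, with $C>0$ and $a$
rational. A bounded semialgebraic curve has a limit. Semialgebraic maps do not increase
dimension, and injective ones preserve it.

\subsection{Facial reduction and the oracle $\oracle$}
The \emph{maximal range} of $\LL$ is the range of a matrix of maximal rank in
$\LL\cap\Sym^n_+$. A \emph{facial reduction step} starts from a subspace $U\subseteq\R^n$
and a matrix $Y\in\LL^\perp$ whose quadratic form is nonnegative on $U$. It replaces $U$ by
$\{v\in U\mid v^\top Yv=0\}$. The \emph{singularity degree} of $\LL$ is the least number of
steps that lead from $\R^n$ to the maximal range. For a feasible \eqref{eq:D}, the usual
singularity degree is that of $\R c+\range\A^*$.

A problem is \emph{strongly feasible} if its conic constraint can be satisfied by a positive
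definite matrix. Problem \eqref{eq:D} is \emph{weakly infeasible} if it is infeasible but
has $\delta$-feasible points for all $\delta>0$. The oracle $\oracle$ receives an instance for
which \eqref{eq:P} and \eqref{eq:D} are both strongly feasible, and returns an arbitrary
optimal pair. Besides calling $\oracle$, our algorithms perform arithmetic operations,
square roots and comparisons on real numbers at unit cost.

\begin{proposition}[\cite{LMT}, see also \cite{WM}]\label{prop:LMT}
\leavevmode
\begin{enumerate}[$(i)$]
\item If $y=0$ is the only vector with $-\A^*y\succeq0$ and $\ip{b}{y}\ge0$, then
\eqref{eq:P} is strongly feasible.
\item Linear algebra and $O(n)$ calls to $\oracle$ determine the feasibility status of
\eqref{eq:D}, the value $\dOpt$, and whether it is attained. If \eqref{eq:D} is feasible,
they also give a feasible $y$ whose slack $c-\A^*y$ has maximal rank.
\end{enumerate}
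\end{proposition}

\subsection{Two facts about integer polynomials}
These facts are needed only in Section~\ref{sec:oracle}. An integer polynomial has
\emph{size at most $\beta$} if its total degree is at most $\beta$ and its coefficients have
absolute value at most $2^\beta$. The first fact follows from the degree and bit size bounds
for quantifier elimination \cite[Theorem~14.16]{BPR}.

\begin{proposition}\label{prop:QE}
Consider a prenex formula over $\R$ with at most three quantifier blocks, $n^{O(1)}$
variables, and $2^{n^{O(1)}}$ integer polynomials of size $2^{n^{O(1)}}$. The set it defines
has a quantifier-free description by nonzero integer polynomials of size $2^{n^{O(1)}}$.
\end{proposition}

The second is a standard property of rapidly decreasing sequences, see \cite{Koiran}.

\begin{lemma}\label{lem:fast}
Let $F\neq0$ be an integer polynomial in $k$ variables, of size at most $\beta$. If
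$0<x_1\le2^{-\beta-1}(\beta+1)^{-k}$ and $0<x_{j+1}\le x_j^{\beta+1}$ for $j<k$, then
$F(x)\neq0$.
\end{lemma}
\begin{proof}
Let $x^\nu$ be the monomial of $F$ for which $(\nu_k,\dots,\nu_1)$ is lexicographically
smallest. Let $x^{\nu'}$ be another monomial, and let $j$ be the largest index with
$\nu'_j\ne\nu_j$. If $j>1$, then $x^{\nu'}/x^\nu\le x_jx_{j-1}^{-\beta}\le x_1$. If $j=1$, the
ratio is also at most $x_1$. Hence $|F(x)|\ge x^\nu(1-2^\beta(\beta+1)^kx_1)>0$.
\end{proof}

\section{Weighted facial reduction}\label{sec:weights}
Fix a subspace $\LL\subseteq\Sym^n$. The double facial reduction of \cite{LMT} restores
Slater's condition by removing degenerate directions, first on one side and then on the
other. Here we keep every direction and rescale it by a power of $\eps$. Exactly one choice
of powers will give a Slater condition on both sides in the limit.

\subsection{Balanced pairs}
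For $0<\eps\le1$ and $C>0$, let
\[
\PP_\eps(\LL,C)=\{X\succeq0\mid\norm{X}\le C,\ \dist(X,\LL)\le C\eps\},\qquad
\BB_\eps(X,Y)=\begin{pmatrix}X&\sqrt\eps I\\ \sqrt\eps I&Y\end{pmatrix}.
\]
We call $(X,Y)$ \emph{$C$-balanced at $\eps$} if $X\in\PP_\eps(\LL,C)$,
$Y\in\PP_\eps(\LL^\perp,C)$ and $\BB_\eps(X,Y)\succeq0$. The last condition says that $X\succ0$
and $Y\succeq\eps X^{-1}$. A \emph{balanced family} consists of such pairs for all small $\eps$,
with one constant $C$.

\begin{lemma}\label{lem:balanced}
\leavevmode
\begin{enumerate}[$(i)$]
\item If $(X,Y)$ is $C$-balanced at $\eps$ and $X'\in\PP_\eps(\LL,C')$, then
$X'\preceq2CC'X$.
\item The equation $X^{-1}=\Pi X+\eps^{-2}\Pi^\perp X$ has a unique solution $X_\eps\succ0$.
The pair $(X_\eps,Y_\eps)$, where $Y_\eps=\eps X_\eps^{-1}$, is $\sqrt n$-balanced at $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item $(i)$ follows from
\[
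\eps\tr(X^{-1}X')\le\ip{X'}{Y}=\ip{\Pi X'}{\Pi Y}+\ip{\Pi^\perp X'}{\Pi^\perp Y}\le2CC'\eps .
\]
The equation in $(ii)$ is the stationarity condition of
$\log\det X-\frac12\norm{\Pi X}^2-\frac12\eps^{-2}\norm{\Pi^\perp X}^2$. This function is strictly
concave and has compact superlevel sets, so $X_\eps$ exists and is unique. Taking the inner
product of the equation with $X_\eps$ gives
$\norm{\Pi X_\eps}^2+\eps^{-2}\norm{\Pi^\perp X_\eps}^2=n$. The required bounds follow from this
identity and from $Y_\eps=\eps\Pi X_\eps+\eps^{-1}\Pi^\perp X_\eps$.
\end{proof}

Applying $(i)$ to $X'=\eps I$ and to $X'=X_{s\eps}$ gives
\begin{equation}\label{eq:monotone}
\frac{\eps}{2n}I\preceq X_\eps\preceq\sqrt n\,I,\qquad X_{s\eps}\preceq2nX_\eps\quad(0<s\le1).
\end{equation}

\subsection{Leading parts}
Let $\Lambda\in\Sym^n$ satisfy $0\preceq\Lambda\preceq I$. We call its eigenvalues
$\alpha_1\le\dots\le\alpha_n$ \emph{weights}, and we take matrix entries in a corresponding
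orthonormal eigenbasis $q_1,\dots,q_n$. Put $D_\eps=\eps^{\Lambda/2}$ and
$V_a=\operatorname{span}\{q_i\mid\alpha_i\le a\}$. For $v\neq0$, define $\ord(v)$ by
$v^\top\eps^\Lambda v\asymp\eps^{\ord(v)}$. It is always one of the weights, and
\begin{equation}\label{eq:ord}
V_a^\perp=\{0\}\cup\{v\neq0\mid\ord(v)>a\}.
\end{equation}
In particular, $\eps^\Lambda\asymp\eps^{\Lambda'}$ implies $\Lambda=\Lambda'$.

Give entry $(i,j)$ the \emph{level} $(\alpha_i+\alpha_j)/2$. Let $\W_w$ be the space of
symmetric matrices supported on entries of level $w$, and let $Z_w$ be the component of $Z$
in $\W_w$. Thus $D_\eps Z_wD_\eps=\eps^wZ_w$. The sums of these spaces over levels at most $w$
and at least $w$ are $\W_{\le w}$ and $\W_{\ge w}$. Define
\[
\LL_w=\{Z_w\mid Z\in\LL\cap\W_{\le w}\},\qquad
\LL^w=\{Z_w\mid Z\in\LL^\perp\cap\W_{\ge w}\},\qquad
\gr\LL=\bigoplus_w\LL_w .
\]
We have $\sum_w\dim\LL_w=\dim\LL$ and $\sum_w\dim\LL^w=\dim\LL^\perp$. Moreover
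$\LL_w\perp\LL^w$, because $\ip{Z}{Z'}=\ip{Z_w}{Z'_w}$ for $Z\in\W_{\le w}$ and
$Z'\in\W_{\ge w}$. Therefore $(\gr\LL)^\perp=\bigoplus_w\LL^w$.

Choose linear right inverses $j_w:\LL_w\to\LL\cap\W_{\le w}$ and
$j^w:\LL^w\to\LL^\perp\cap\W_{\ge w}$ of $Z\mapsto Z_w$. For $G\in\gr\LL$ and
$G'\in(\gr\LL)^\perp$, put
\[
J_\eps G=\sum_w\eps^wj_wG_w\in\LL,\qquad J'_\eps G'=\sum_w\eps^{1-w}j^wG'_w\in\LL^\perp .
\]
These maps are injective by triangularity, so they are onto $\LL$ and $\LL^\perp$. They satisfy
\begin{equation}\label{eq:lift}
\begin{aligned}
D_\eps^{-1}(J_\eps G)D_\eps^{-1}&=G+\sum_{w'<w}\eps^{w-w'}(j_wG_w)_{w'},\\
\eps^{-1}D_\eps(J'_\eps G')D_\eps&=G'+\sum_{w'>w}\eps^{w'-w}(j^wG'_w)_{w'}.
\end{aligned}
\end{equation}
The two sums are $o(1)\norm{G}$ and $o(1)\norm{G'}$. This proves the following.

\begin{lemma}\label{lem:lift}
Suppose that $Z(\eps)\in\LL$ and that $D_\eps^{-1}Z(\eps)D_\eps^{-1}$ is bounded as $\eps\to0$.
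Then $Z(\eps)=J_\eps G(\eps)$ with $G(\eps)\in\gr\LL$ bounded, and
$D_\eps^{-1}Z(\eps)D_\eps^{-1}-G(\eps)\to0$. The same holds for $\LL^\perp$, $J'_\eps$ and
$(\gr\LL)^\perp$, with the scaling $\eps^{-1}D_\eps Z(\eps)D_\eps$.
\end{lemma}

\begin{definition}[Exponent matrix]\label{def:exponent}
We call $\Lambda$ an \emph{exponent matrix} of $\LL$ if there are positive definite matrices
\[
M\in\gr\LL+\W_1,\qquad M'\in(\gr\LL)^\perp+\W_0 .
\]
\end{definition}

For example, $\Lambda=0$ is an exponent matrix exactly when $\LL$ contains a positive definite
matrix. Similarly, $\Lambda=I$ is one exactly when $\LL^\perp$ does.

\subsection{Existence and uniqueness}
\begin{theorem}[Weighted facial reduction]\label{thm:main}
Every subspace $\LL\subseteq\Sym^n$ has exactly one exponent matrix $\Lambda=\Lambda(\LL)$. It has
the following properties.
\begin{enumerate}[$(i)$]
\item Every balanced family satisfies $X(\eps)\asymp\eps^\Lambda$ and
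$Y(\eps)\asymp\eps^{I-\Lambda}$. For each $C$ there is $C'$ such that $X\preceq C'\eps^\Lambda$
for all $\eps\in(0,1]$ and $X\in\PP_\eps(\LL,C)$.
\item $\Lambda(\LL^\perp)=I-\Lambda(\LL)$. For invertible $g$, the subspaces associated with
$\Lambda(g\LL g^\top)$ are $gV_a$.
\item $V_0=\ker\Lambda$ is the maximal range of $\LL$. The singularity degree of $\LL$ is at
most the number of distinct positive weights.
\end{enumerate}
\end{theorem}
\begin{proof}
\noindent\fbox{\textbf{Claim 1.} For some $\Lambda$, $D_\eps^{-1}X_\eps D_\eps^{-1}$ has a positive
definite limit.}

The curve $X_\eps$ is semialgebraic. So, for $v\neq0$, we have
$v^\top X_\eps v=(C_v+o(1))\eps^{a(v)}$ with $C_v>0$ and $a(v)$ rational. By
\eqref{eq:monotone}, $0\le a(v)\le1$. Since $(v^\top X_\eps v)^{1/2}$ is a norm, the sets
$\{0\}\cup\{v\mid a(v)\ge a\}$ form a chain of subspaces. Choose an orthonormal basis
$q_1,\dots,q_n$ adapted to this chain, and define $\Lambda q_i=a(q_i)q_i$. Then $a(v)=a$ for
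every eigenvector $v$ of $\Lambda$ with eigenvalue $a$.

The matrix $M(\eps)=D_\eps^{-1}X_\eps D_\eps^{-1}$ is positive definite, semialgebraic in $\eps$,
and has a bounded diagonal. Hence it converges to some $M\succeq0$. Suppose that $Mv=0$.
Evaluate the last inequality of \eqref{eq:monotone} at $D_\eps^{-1}v$. For fixed $s\in(0,1]$, this
gives
\[
(D_sv)^\top M(s\eps)(D_sv)\le2n\,v^\top M(\eps)v\longrightarrow0 .
\]
So $D_sv\in\ker M$ for all $s\in(0,1]$. Distinct powers of $s$ are linearly independent, so the
component $v_a$ of $v$ in each eigenspace of $\Lambda$ lies in $\ker M$. But if $v_a\ne0$, then
$v_a^\top Mv_a=\lim\eps^{-a}v_a^\top X_\eps v_a>0$. Thus $v=0$ and $M\succ0$.

\smallskip\noindent\fbox{\textbf{Claim 2.} This $\Lambda$ is an exponent matrix.}

Since $\Pi^\perp X_\eps=O(\eps)$, the level $w$ component of
$D_\eps^{-1}(\Pi^\perp X_\eps)D_\eps^{-1}$ is $O(\eps^{1-w})$. This matrix is therefore bounded, and
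its accumulation points lie in $\W_1$. Lemma~\ref{lem:lift}, applied to $\Pi X_\eps$, now gives
$M\in\gr\LL+\W_1$. On the other side, $\eps^{-1}D_\eps Y_\eps D_\eps\to M^{-1}$, and the level $w$
component of $\eps^{-1}D_\eps(\Pi Y_\eps)D_\eps$ is $O(\eps^w)$. In the same way we get
$M^{-1}\in(\gr\LL)^\perp+\W_0$.

\smallskip\noindent\fbox{\textbf{Claim 3.} Every exponent matrix $\Lambda$ satisfies
$X_\eps\asymp\eps^\Lambda$.}

Multiply $M$ and $M'$ by a large constant so that $\BB_1(M,M')\succ0$. Write $M=G+F$ and
$M'=G'+F'$, with $G\in\gr\LL$, $F\in\W_1$, $G'\in(\gr\LL)^\perp$ and $F'\in\W_0$. Define
\begin{equation}\label{eq:curves}
X(\eps)=J_\eps G+\eps F,\qquad Y(\eps)=J'_\eps G'+\eps F'.
\end{equation}
With $T_\eps=\diag(D_\eps,\sqrt\eps D_\eps^{-1})$, equation \eqref{eq:lift} gives
\begin{equation}\label{eq:factor}
\BB_\eps(X(\eps),Y(\eps))=T_\eps\Bigl(\BB_1(M,M')+\sum_\eta\eps^\eta Q_\eta\Bigr)T_\eps .
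\end{equation}
Here $\eta$ ranges over the positive differences of levels, and the $Q_\eta$ are constant
symmetric matrices. So \eqref{eq:curves} is a balanced family with $X(\eps)\asymp\eps^\Lambda$.
Using Lemma~\ref{lem:balanced}$(i)$ in both directions, we get $X_\eps\asymp X(\eps)$.

\smallskip
Claims 1 and 2 give existence. Claim 3 and \eqref{eq:ord} give uniqueness. By
\eqref{eq:monotone}, $X_\eps\asymp\eps^\Lambda$ holds on all of $(0,1]$. Item $(i)$ then follows
from Lemma~\ref{lem:balanced}$(i)$, applied to $\LL$ and to $\LL^\perp$.

The family $(Y_\eps,X_\eps)$ is balanced for $\LL^\perp$, which proves the first part of $(ii)$.
Let $\Lambda'=\Lambda(g\LL g^\top)$. Congruence by $g$ maps each $\PP_\eps(\LL,C)$ into some
$\PP_\eps(g\LL g^\top,C')$, and conversely for $g^{-1}$. Hence
$g\eps^\Lambda g^\top\asymp\eps^{\Lambda'}$, and \eqref{eq:ord} gives the second part.

For $(iii)$, letting $\eps\to0$ in $(i)$ shows that every matrix of $\LL\cap\Sym^n_+$ has its
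range in $V_0$. The component $M_0$ lies in $\LL_0=\LL\cap\W_0$ and is positive definite on
$V_0$. So $V_0$ is the maximal range. Finally, let $a>0$ be a weight, and consider
$j^aM'_a\in\LL^\perp\cap\W_{\ge a}$. Its restriction to $V_a$ vanishes outside the diagonal block
of weight $a$, and on that block it agrees with $M'$. It therefore gives a facial reduction step
from $V_a$ to the next smaller subspace of the chain.
\end{proof}

\subsection{The possible weights}
Following the terminology of Reznick \cite{Reznick}, call $\alpha\in[0,1]^n$ \emph{mediated} if,
whenever $0<\alpha_i<1$, there are indices $j(i)$ and $k(i)$ with
\[
\alpha_{j(i)}<\alpha_i<\alpha_{k(i)},\qquad 2\alpha_i=\alpha_{j(i)}+\alpha_{k(i)} .
\]

\begin{theorem}[Classification of the weights]\label{thm:mediated}
A vector $\alpha\in[0,1]^n$ lists the eigenvalues of $\Lambda(\LL)$ for some $\LL\subseteq\Sym^n$ if
and only if it is mediated. If it is mediated, $\diag(\alpha)$ is the exponent matrix of the
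subspace
\begin{equation}\label{eq:model}
X_{ii}=0\quad(\alpha_i=1),\qquad X_{ii}=X_{j(i)k(i)}\quad(0<\alpha_i<1).
\end{equation}
For $n\ge2$, the entries of a mediated vector are rational with a common denominator of at most
$2^{n-2}$. This bound is attained.
\end{theorem}
\begin{proof}
Let $a\in(0,1)$ be a weight of $\LL$. Then $M_a\in\LL_a$ and $M'_a\in\LL^a$, so
$\ip{M_a}{M'_a}=0$. If $a$ were not the midpoint of two distinct weights, $\W_a$ would consist of
one diagonal block. Both $M_a$ and $M'_a$ would be positive definite on that block, a
contradiction.

Conversely, let $\alpha$ be mediated, let $\Lambda=\diag(\alpha)$, and define $\LL$ by
\eqref{eq:model}. Each equation involves a single level, so $\gr\LL=\LL$. Put
$y_i=\exp(\lambda\alpha_i^2)$. Then
\[
\frac{y_i^2}{y_{j(i)}y_{k(i)}}=\exp\bigl(-\lambda(\alpha_{k(i)}-\alpha_{j(i)})^2/2\bigr)
\longrightarrow0\qquad(\lambda\to\infty).
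\]
Let $M$ have diagonal $y$, entries $M_{j(i)k(i)}=M_{k(i)j(i)}=y_i$, and zeros elsewhere. This is
consistent, since indices that share a pair have the same weight. We have $M\in\LL+\W_1$. Let
$M'$ be the matrix of the quadratic form
\[
\sum_iy_iv_i^2-\sum_{0<\alpha_i<1}y_iv_{j(i)}v_{k(i)} .
\]
Then $M'\in\LL^\perp+\W_0$. After scaling to unit diagonal, both matrices tend to $I$. So both are
positive definite for large $\lambda$.

Suppose that $\alpha$ has $h\ge1$ distinct values in $(0,1)$. Then $0$ and $1$ also occur, so
$h\le n-2$. These $h$ values solve a system $(2I-B)a=f$ with $f$ integral. Here $B$ is a
nonnegative integer matrix, and $B/2$ is the transition matrix, among these values, of the walk
that moves to either chosen neighbor with probability $1/2$. The walk can reach $0$ from every
state, so $B/2$ has spectral radius less than $1$. Thus
\[
0<\det(2I-B)=2^h\exp\Bigl(-\sum_{k\ge1}\frac{\tr(B/2)^k}{k}\Bigr)\le2^h ,
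\]
and Cramer's rule gives the bound. It is attained by $(0,2^{2-n},\dots,\frac14,\frac12,1)$.
\end{proof}

\section{The exact rates of \eqref{eq:D}}\label{sec:rates}

\subsection{The error bound}
For a subspace $\LL$, with levels defined by $\Lambda(\LL)$, put
\[
\gamma(\LL)=\min\bigl(\{w>0\mid\LL_w\ne\{0\}\}\cup\{1\}\bigr).
\]

\begin{theorem}[The best H\"older exponent]\label{thm:error}
Suppose that \eqref{eq:D} is feasible. Let $H(y,t)=\diag(tc-\A^*y,\,t)$, let $\LL=\range H$, and let
$\gamma=\gamma(\LL)$. Then $E(\delta)=O(\delta^\gamma)$. If $\gamma<1$, then
$E(\delta)\asymp\delta^\gamma$.
\end{theorem}
\begin{proof}
Note that $H$ is injective. Let $y$ be $\eps$-feasible and bounded, and put $Z=H(y,1)$. By
Theorem~\ref{thm:main}$(i)$, $0\preceq Z+\eps I\preceq C\eps^\Lambda$. Since
$\eps I\preceq\eps^\Lambda$, the matrix $D_\eps^{-1}ZD_\eps^{-1}$ is bounded. Lemma~\ref{lem:lift}
gives $Z=J_\eps G$ with $G$ bounded. Hence
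\[
Z=G_0+O(\eps^\gamma),\qquad G_0\in\LL\cap\W_0 .
\]
The matrix $G_0$ has its range in $V_0$, and its negative eigenvalues are $O(\eps^\gamma)$. Since
$M_0\in\LL$ is positive definite on $V_0$, the matrix $G_0+C'\eps^\gamma M_0$ lies in
$\LL\cap\Sym^{n+1}_+$ for a suitable $C'$. It equals $H(y',t')$ with
$(y',t')=(y,1)+O(\eps^\gamma)$. So $y'/t'$ is feasible and within $O(\eps^\gamma)$ of $y$.

Now let $\gamma<1$. Write $M=G+F$ with $G\in\gr\LL$ and $F\in\W_1$. Choose a nonzero
$K\in\LL_\gamma$ with $M\pm K\succ0$, and put $Z^\pm=J_\eps(G\pm K)$. These matrices are bounded,
and \eqref{eq:lift} gives $Z^\pm+\eps F\succeq0$ for small $\eps$. The level $\gamma$ component of
$Z^+-Z^-$ is $2\eps^\gamma K$. So one of the two matrices, say $H(y,t)$, is at distance at least
$\eps^\gamma\norm{K}$ from $\W_0$.

Let $y_0$ be a feasible point in the interior of the ball. For a large fixed $\lambda$, the point
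$\hat y=(y+\lambda y_0)/(t+\lambda)$ lies in the ball and is $O(\eps)$-feasible. By
Theorem~\ref{thm:main}$(iii)$, $H(y',1)\in\W_0$ for every feasible $y'$, including $y_0$. Hence
$\norm{H(\hat y-y',0)}\ge\eps^\gamma\norm{K}/(t+\lambda)$ for every feasible $y'$. This gives the
lower bound.
\end{proof}

When $\dOpt$ is attained, adding the constraint $\ip{b}{y}\ge\dOpt$ gives the corresponding
statement for the optimal set.

\subsection{Almost feasible and almost optimal solutions}
The three remaining cases of Definition~\ref{def:rates} follow from one lemma.

\begin{lemma}\label{lem:interpolation}
Let $H$ be an injective linear map into a space of symmetric matrices, with $H(z_0)\succ0$ for
some $z_0$. Let $u(z)$ and $e(z)$ be two diagonal entries of $H(z)$, and let
$\LL=\{H(z)\mid e(z)=0\}$. Let $a=\ord(v)$, where $v$ is the coordinate vector of the entry $u$
and $\ord$ refers to $\Lambda(\LL)$.
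\begin{enumerate}[$(i)$]
\item There is $C$ such that $u(z)\le C\norm{z}^{1-a}e(z)^a$ whenever $H(z)\succeq0$ and $e(z)>0$.
\item There is a finite sum $z(\eps)=\sum_w\eps^wz^{(w)}$, with exponents in $[0,1]$, such that
$H(z(\eps))\succ0$ for small $\eps$, $e(z(\eps))\asymp\eps$ and $u(z(\eps))\asymp\eps^a$. The same
curve works for every choice of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $(i)$, normalize so that $\norm{z}=1$, and let $\eps=\min\{1,e(z)\}$. The matrix
$H(z)-(e(z)/e(z_0))H(z_0)$ lies in $\LL$. So $H(z)\in\PP_\eps(\LL,C)$ for a fixed $C$, and
Theorem~\ref{thm:main}$(i)$ applies.

For $(ii)$, take a balanced family whose first member has the form
\begin{equation}\label{eq:form}
X(\eps)=\sum_{w<1}\eps^wX^{(w)}+\eps X^{(1)},\qquad X^{(w)}\in\LL\quad(0\le w<1).
\end{equation}
One is given by \eqref{eq:curves}. Choose $\lambda>0$ with $\lambda H(z_0)\succeq X^{(1)}$, and set
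$z(\eps)=\sum_{w<1}\eps^wH^{-1}X^{(w)}+\lambda\eps z_0$. Then $e(z(\eps))=\lambda e(z_0)\eps$ and
$H(z(\eps))\succeq X(\eps)\asymp\eps^\Lambda$. This bounds $u(z(\eps))$ from below, and $(i)$ bounds
it from above.
\end{proof}

We apply the lemma with the following data. In cases $(c)$ and $(d)$, the columns of $U$ form a
basis of the range of a feasible slack of maximal rank. In those two cases $(y,t)$ is restricted
to the subspace on which $\range(tc-\A^*y)\subseteq\range U$.
\[
\begin{array}{c|c|c|c|c}
\text{case}&z&H(z)&u&e\\\hline
(b)&(y,t,r)&\diag(tc-\A^*y+rI,\ u,\ e)&t&r\\
(c)&(y,t)&\diag(U^\top(tc-\A^*y)U,\ u,\ e)&t&\dOpt t-\ip{b}{y}\\
(d)&(y,t)&\diag(U^\top(tc-\A^*y)U,\ u,\ e)&\ip{b}{y}&t
\end{array}
\]
In each case $H$ is injective. In case $(b)$, take $z_0=(0,1,r)$ with $r$ large. In the other
cases, take $z_0=(y_0,1)$, where $y_0$ is feasible and has a slack of maximal rank. In case $(c)$
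we automatically have $\ip{b}{y_0}<\dOpt$. In case $(d)$ we can arrange $\ip{b}{y_0}>0$ by averaging
with a feasible point of large objective value.

\begin{theorem}[Exact growth]\label{thm:growth}
Let $a$ be given by Lemma~\ref{lem:interpolation} for the data above. It is rational, with
denominator at most $2^n$.
\begin{enumerate}[$(i)$]
\item If \eqref{eq:D} is weakly infeasible, or $\dOpt$ is finite and unattained, then $0<a<1$ and
$R(\delta)\asymp\delta^{-a/(1-a)}$.
\item If $\dOpt=+\infty$, then $0\le a<1$ and $R(\delta)\asymp\delta^{-1/(1-a)}$.
\end{enumerate}
In all cases the order is attained by the points $y(\eps)/t(\eps)$ obtained from $z(\eps)$, with
$\eps$ a small constant multiple of $\delta^{1/(1-a)}$.
\end{theorem}
\begin{proof}
The matrices $H(z)$ have order at most $n+2$, so Theorem~\ref{thm:mediated} bounds the
denominator.

$(i)$ If $a=0$, the limit of $z(\eps)$ has $e=0$ and $t>0$. This gives a feasible point in case
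$(b)$ and an optimal point in case $(c)$, which is impossible. If $a=1$,
Lemma~\ref{lem:interpolation}$(i)$ bounds $e$ away from zero when $t=1$. This is also impossible,
because $\delta$-feasible, respectively $\delta$-optimal, points exist for all $\delta>0$.

Such a point gives a vector $z$ with $H(z)\succeq0$, $u=1$ and $0<e\le\delta$. Then
$1\le C\norm{z}^{1-a}\delta^a$. The coordinates of $z$ other than $y$ are bounded, so this is the
lower bound on $R$. Conversely, $y(\eps)/t(\eps)$ has tolerance $e/t\asymp\eps^{1-a}$ and norm
$O(\eps^{-a})$.

$(ii)$ Every feasible $y$ with $\ip{b}{y}\ge0$ satisfies $\ip{b}{y}\le C\norm{(y,1)}^{1-a}$. This
excludes $a=1$ and gives the lower bound. The feasible point $y(\eps)/t(\eps)$ has objective value
$\asymp\eps^{a-1}$ and norm $O(\eps^{-1})$.
\end{proof}

The same invariant describes the central path when strict complementarity fails.

\begin{corollary}\label{cor:path}
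Suppose that \eqref{eq:P} and \eqref{eq:D} are strongly feasible. Let $x(\mu)$ and
$s(\mu)=c-\A^*y(\mu)$ be the central path, so that $x(\mu)s(\mu)=\mu I$. Let $\Lambda$ be the
exponent matrix of $\LL=\{x\mid(\A x,\ip{c}{x})\in\R(b,\dOpt)\}$. Then $x(\mu)\asymp\mu^\Lambda$ and
$s(\mu)\asymp\mu^{I-\Lambda}$. In particular, the decay exponents of the eigenvalues of $x(\mu)$
form a mediated vector.
\end{corollary}
\begin{proof}
We have $\LL^\perp=\{\lambda c-\A^*y\mid\lambda\dOpt=\ip{b}{y}\}$. The path is bounded for
$\mu\le1$, and both objective values are within $n\mu$ of $\dOpt$. So $x(\mu)$ and $s(\mu)$ are
within $O(\mu)$ of $\LL$ and $\LL^\perp$. They form a balanced family, and
Theorem~\ref{thm:main}$(i)$ applies.
\end{proof}

\section{Computing the rates with $\oracle$}\label{sec:oracle}
One balanced pair reveals the weights if $\eps$ is small enough. For real data, however, we have
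no prior bound on how small $\eps$ must be. Moreover, a single pair gives only approximate
eigenspaces. We resolve both difficulties with an SDP that tests a guess of the weights. A
successful test gives $\Lambda$ exactly. An unsuccessful test gives a positive residual, which
tells us at which scale to guess next.

\subsection{Testing a guess}
Given a rational vector $\alpha\in[0,1]^n$, let $\Omega$ consist of $0$, $1$ and the numbers
$(\alpha_i+\alpha_j)/2$. Let $\Omega^+$ be the set of positive differences of elements of
$\Omega$. Let $\psi(\eps)\in\R^{2n}$ list the powers $\eps^{\alpha_i/2}$ and $\eps^{(1-\alpha_i)/2}$.
For $S\in\Sym^{4n^2}$, write
\[
S[\eps]=(\psi(\eps)\otimes I_{2n})^\top S\,(\psi(\eps)\otimes I_{2n}).
\]
The unknowns of the test are $X^{(w)},Y^{(w)}\in\Sym^n$ for $w\in\Omega$, and
$S_\eta,S'_\eta\in\Sym^{4n^2}_+$ for $\eta\in\Omega^+$. With $X(\eps)=\sum_w\eps^wX^{(w)}$ and
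$Y(\eps)=\sum_w\eps^{1-w}Y^{(w)}$, the equations are
\begin{equation}\label{eq:test}\tag{Test}
\begin{gathered}
\Pi^\perp X^{(w)}=0\quad(w<1),\qquad \Pi Y^{(w)}=0\quad(w>0),\\
\BB_\eps(X(\eps),Y(\eps))=\sum_{\eta\in\Omega^+}\bigl((1-\eps^\eta)S_\eta[\eps]+\eps^\eta S'_\eta[\eps]\bigr).
\end{gathered}
\end{equation}
The last line is an identity in $\eps$. Comparing equal powers turns it into polynomially many
linear equations.

\begin{lemma}\label{lem:test}
\leavevmode
\begin{enumerate}[$(i)$]
\item If $\alpha$ lists the weights of $\LL$, then \eqref{eq:test} has a solution.
\item For any $\alpha$, a solution of \eqref{eq:test} gives a balanced family of the form
\eqref{eq:form}, from which $\Lambda(\LL)$ is obtained in polynomially many operations.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Start from the curves \eqref{eq:curves}. For a fixed $t>0$, replace them by $X(t\eps)$ and
$Y(t\eps)/t$. They satisfy the first line of \eqref{eq:test}. Put $P=\BB_1(M,M')/|\Omega^+|$ and
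$T=\diag(I,t^{-1/2}I)\,T_{t\eps}$. Set $Q_\eta=0$ for those $\eta\in\Omega^+$ that do not appear in
\eqref{eq:factor}. Then
\[
\BB_\eps\bigl(X(t\eps),Y(t\eps)/t\bigr)
=\sum_{\eta\in\Omega^+}T\bigl((1-\eps^\eta)P+\eps^\eta(P+t^\eta Q_\eta)\bigr)T^\top .
\]
For small $t$, all the matrices $P+t^\eta Q_\eta$ are positive definite. We have
$T=\sum_i\psi_i(\eps)C_i$ for constant matrices $C_i$. So, for any $P'\succeq0$, the matrix
$TP'T^\top$ equals $S[\eps]$, where $S=(C_iP'C_j^\top)_{i,j}\succeq0$. This gives the second line.

$(ii)$ The right-hand side of the identity is positive semidefinite for $0<\eps\le1$. So the curves
form a balanced family, and $X(\eps)\asymp\eps^{\Lambda(\LL)}$. List $\Omega$ as $w_1<w_2<\cdots$.
Put $U_0=\R^n$ and $U_k=\{v\in U_{k-1}\mid v^\top X^{(w_k)}v=0\}$. The earlier forms vanish on
$U_{k-1}$ and $X(\eps)\succ0$, so the form $X^{(w_k)}$ is nonnegative on $U_{k-1}$. Hence $U_k$ is a
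subspace, found by computing a kernel. The vectors of $U_{k-1}\setminus U_k$ are exactly those with
$\ord(v)=w_k$. So $\Lambda(\LL)$ acts as $w_kI$ on $U_{k-1}\cap U_k^\perp$.
\end{proof}

To run the test with $\oracle$, we bound the unknowns. For $\tau>0$, require all entries of the
$X^{(w)}$ and $Y^{(w)}$ to lie in $[-1/\tau,1/\tau]$, and require $S_\eta,S'_\eta\succeq0$ to have
trace at most $1/\tau$. Let $\rho(\alpha,\Pi,\tau)$ be the least $t$ such that all scalar equations of
\eqref{eq:test} can be satisfied within $\pm t$ under these bounds. This is a strongly feasible SDP
in which every variable except $t$ is bounded. By Proposition~\ref{prop:LMT}$(i)$, it is a valid
input for $\oracle$.

\subsection{Making a guess}
For $\kappa\ge1$, let $\NN_\kappa$ be the set of subspaces $\LL'$ such that
\begin{equation}\label{eq:N}
\kappa^{-1}\eps^{\Lambda'}\preceq X'_\eps\preceq\kappa\,\eps^{\Lambda'}\quad(0<\eps\le1),
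\qquad\rho(\alpha',\Pi',1/\kappa)=0 .
\end{equation}
The primes indicate the exponent matrix, the weights, the projection and the curve of
Lemma~\ref{lem:balanced}$(ii)$ that belong to $\LL'$. These sets increase with $\kappa$. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:test}$(i)$, every subspace lies in one of them. We measure
the distance between subspaces by the Hilbert--Schmidt norm $\norm{\Pi-\Pi'}$.

\begin{lemma}\label{lem:guess}
Let $p>6\cdot4^n$ be an integer, and let $0<\tau\le(12n^{3/2}2^n)^{-1}$. One call to $\oracle$ and
$(n+\log p)^{O(1)}$ operations produce a vector $\alpha\in[0,1]^n$, whose entries have denominators
at most $2^n$, with the following property. If $\norm{\Pi-\Pi'}\le\tau^p$ for some
$\LL'\in\NN_{1/\tau}$, then $\rho(\alpha,\Pi,\tau)\le\tau^{p-2}$.
\end{lemma}
\begin{proof}
Put $\eps=\tau^p$, and minimize $t$ subject to
\[
\BB_\eps(X,Y)\succeq0,\qquad\tr X+\tr Y\le3n,\qquad-tI\preceq\Pi^\perp X+\Pi Y\preceq tI .
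\]
The point $(X,Y,t)=(I,I,2)$ is strictly feasible, and Proposition~\ref{prop:LMT}$(i)$ applies. So
$\oracle$ solves this problem. The point $(X_\eps,Y_\eps,\sqrt n\,\eps)$ is feasible. Since
$\Pi^\perp X\perp\Pi Y$, every optimal $(X,Y)$ is therefore $3n$-balanced for $\LL$.

Let $\sigma_i$ be the $i$th elementary symmetric function of the eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$ of $X$. These numbers are read from the characteristic polynomial.
Since $\lambda_1\cdots\lambda_i\le\sigma_i\le2^n\lambda_1\cdots\lambda_i$, the ratio
$r_i=\sigma_i/\sigma_{i-1}$ is within a factor $2^n$ of $\lambda_i$. By bisection and repeated
squaring, find the largest $k_i\in\{0,\dots,p\}$ with $\tau^{k_i}\ge r_i$, taking $k_i=0$ if there is
none. By continued fractions, find $\alpha_i\in[0,1]$ with denominator at most $2^n$ and
$|\alpha_i-k_i/p|\le3/p$. There is at most one such number, because $6/p<4^{-n}$. If there is none,
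set $\alpha_i=0$.

Suppose that $\LL'$ exists. Then $(X,Y)$ is $6n$-balanced for $\LL'$. By
Lemma~\ref{lem:balanced} and \eqref{eq:N}, $\lambda_i$ is within a factor $12n^{3/2}/\tau$ of
$\eps^{\alpha'_i}$. So $r_i$ is within a factor $\tau^{-2}$ of $\tau^{p\alpha'_i}$. This gives
$|k_i-p\alpha'_i|\le3$, and hence $\alpha=\alpha'$. The bounded solution of \eqref{eq:test} for $\LL'$
violates the equations for $\LL$ by at most $\tau^p\cdot n/\tau\le\tau^{p-2}$.
\end{proof}

\subsection{The algorithm}
We need two more facts. The first says that very small nonzero residuals can occur at only
polynomially many well separated scales. Let $N=n^4$, which bounds the number of entries of $\Pi$.

\begin{lemma}\label{lem:scales}
There is an integer $\beta=2^{n^{O(1)}}$, depending only on $n$, with the following property. Let
$\LL$ be any subspace, let $\alpha^1,\dots,\alpha^{N+1}$ be any guesses, let $\tau_k>0$, and put
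$\rho_k=\rho(\alpha^k,\Pi,\tau_k)$. Then $(\tau_1,\rho_1,\dots,\tau_{N+1},\rho_{N+1})$ is a zero of a
nonzero integer polynomial of size at most $\beta$.
\end{lemma}
\begin{proof}
Fix the guesses, and let $\Pi$ and the $\tau_k$ vary. The resulting vectors form the image of a
semialgebraic map of at most $2N+1$ variables. This image has empty interior in $\R^{2N+2}$.

The statement $\rho_k=\rho(\alpha^k,\Pi,\tau_k)$ says that some feasible point has value $\rho_k$ and
that no feasible point has a smaller value. The guess $\alpha^k$ enters only through the pattern of
equal powers of $\eps$ in \eqref{eq:test}. Express positive semidefiniteness by principal minors.
The image is then defined by a formula with two quantifier blocks, to which
Proposition~\ref{prop:QE} applies uniformly in the guesses. At each point of the image, some
polynomial of the quantifier-free description vanishes. Otherwise all signs would be locally
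constant, and the point would be an interior point.
\end{proof}

Fix an integer $p=2^{n^{O(1)}}$ with $p\ge\beta+3$ and $p>6\cdot4^n$. The second fact says that a
short list of scales always contains one at which the hypothesis of Lemma~\ref{lem:guess} holds.

\begin{lemma}\label{lem:window}
There is an integer $\beta'=2^{n^{O(1)}}$, depending only on $n$, with the following property. Let
$h=\lceil\log_2(\beta'+1)\rceil$ and $0<s\le2^{-\beta'-1}(\beta'+1)^{-2}$. For every $\LL$ there are
$\tau\in\{s,s^2,s^4,\dots,s^{2^h}\}$ and $\LL'\in\NN_{1/\tau}$ with $\norm{\Pi-\Pi'}\le\tau^p$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the set of pairs $(s,\sigma)$ with $0<\sigma\le s<1$ such that
\[
\forall\LL\quad\exists\tau\in[\sigma,s]\quad\exists\LL'\in\NN_{1/\tau}:\qquad\norm{\Pi-\Pi'}<\tau^{2p}.
\]
Fix $s$. Each $\LL'$ lies in $\NN_{1/\tau}$ for some $\tau\le s$. The corresponding open balls of
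radius $\tau^{2p}$ cover the compact set of all subspaces of $\Sym^n$. A finite subcover shows that
$(s,\sigma)\in\mathcal T$ for all small $\sigma$.

Next we write $\mathcal T$ with three quantifier blocks. The first quantifies $\Pi$. The second
quantifies $\tau$, $\Pi'$, an orthogonal matrix $Q$, the unknowns of \eqref{eq:test}, and an index.
The index selects one of the $2^{O(n^2)}$ vectors $\alpha'\in[0,1]^n$ with a common denominator
$q\le2^n$. The third block quantifies $t\in(0,1]$ and $X\succ0$. It asserts that if $X$ solves the
equation of Lemma~\ref{lem:balanced}$(ii)$ for $\Pi'$ and $\eps=t^q$, then the inequalities of
\eqref{eq:N} hold with $\eps^{\Lambda'}=Q\diag(t^{q\alpha'_i})Q^\top$. These inequalities force
$Q\diag(\alpha')Q^\top=\Lambda(\LL')$, so the formula does define $\mathcal T$.

Let $\beta'$ be the size bound given by Proposition~\ref{prop:QE}. By Lemma~\ref{lem:fast}, no
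polynomial of the quantifier-free description vanishes on the segment
$\{s\}\times(0,s^{\beta'+1}]$. Membership in $\mathcal T$ is therefore constant on this segment, and
$(s,s^{\beta'+1})\in\mathcal T$.

Given $\LL$, we obtain $\tau_*\in[s^{\beta'+1},s]$ and $\LL'\in\NN_{1/\tau_*}$ at distance less than
$\tau_*^{2p}$. Let $\tau$ be the largest member of the list that is at most $\tau_*$. Then
$\tau_*^2\le\tau\le\tau_*$, so $\LL'\in\NN_{1/\tau}$ and $\tau_*^{2p}\le\tau^p$.
\end{proof}

Choose $s_1=2^{-2^k}$, with $k=n^{O(1)}$, no larger than any of
\[
2^{-\beta-1}(\beta+1)^{-2N-2},\qquad2^{-\beta'-1}(\beta'+1)^{-2},\qquad(12n^{3/2}2^n)^{-1}.
\]
The numbers $p$, $h$ and $s_1$ depend only on $n$. They can be computed with polynomially many
operations by repeated squaring.

\begin{algorithm}[ht]
\caption{Computing the exponent matrix}\label{alg:main}
\DontPrintSemicolon
\KwIn{The projection $\Pi$ onto a subspace $\LL\subseteq\Sym^n$}
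\KwOut{$\Lambda(\LL)$ and a balanced family of the form \eqref{eq:form}}
$s\leftarrow s_1$\;
\While{true}{
  \For{$\tau=s,s^2,s^4,\dots,s^{2^h}$}{
    Compute a guess $\alpha$ by Lemma~\ref{lem:guess}\;
    Compute $\rho(\alpha,\Pi,\tau)$ and an optimal solution with $\oracle$\;
    \lIf{$\rho(\alpha,\Pi,\tau)=0$}{\Return the output of Lemma~\ref{lem:test}$(ii)$}
  }
  $s\leftarrow(\text{the smallest residual found in this round})^p$\;
}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{alg:main} is correct]\label{thm:oracle}
For every real subspace $\LL\subseteq\Sym^n$, Algorithm~\ref{alg:main} returns $\Lambda(\LL)$ exactly.
It uses $n^{O(1)}$ operations and $n^{O(1)}$ calls to $\oracle$, each of size $n^{O(1)}$.
Consequently, for arbitrary real data, the exponents of Theorems~\ref{thm:error}
and~\ref{thm:growth} and the curves of Theorem~\ref{thm:growth} can be computed with polynomially
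many operations and calls to $\oracle$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:test}$(ii)$, any output is correct. Suppose that $N+1$ rounds end without an output.
By Lemmas~\ref{lem:window} and~\ref{lem:guess}, round $k$ contains a scale $\tau_k$ whose residual
$\rho_k$ satisfies $0<\rho_k\le\tau_k^{p-2}$. The next value of $s$ is at most $\rho_k^p$. So $s$
decreases, both lemmas continue to apply, and $\tau_{k+1}\le\rho_k^p$. Since $p-2\ge\beta+1$ and
$\tau_1\le s_1$, the sequence $\tau_1,\rho_1,\dots,\tau_{N+1},\rho_{N+1}$ satisfies the hypotheses of
Lemma~\ref{lem:fast}. This contradicts Lemma~\ref{lem:scales}. The algorithm therefore makes at most
$2(h+1)(N+1)$ calls.

For the last assertion, Proposition~\ref{prop:LMT}$(ii)$ identifies the cases of
Definition~\ref{def:rates} that apply. It also provides $\dOpt$, $U$, and a point $z_0$ with
$H(z_0)\succ0$. Run Algorithm~\ref{alg:main} on the subspaces of Section~\ref{sec:rates}. The
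quantities $\gamma$, $a$ and $z(\eps)$ then follow by linear algebra.
\end{proof}

\section{The space of instances}\label{sec:strata}
The \emph{type} of $\LL$ consists of its weights and the numbers $\ell_w=\dim\LL_w$. By
Theorem~\ref{thm:mediated}, there are finitely many types for each $n$. The type determines
$\gamma(\LL)$ and the maximal ranks in $\LL\cap\Sym^n_+$ and $\LL^\perp\cap\Sym^n_+$. Write
$a_0<\dots<a_r$ for the distinct weights, $n_0,\dots,n_r$ for their multiplicities, and
$m_w=\dim\LL^w=\dim\W_w-\ell_w$.

\begin{theorem}[Decomposition by type]\label{thm:strata}
Fix a type that occurs. The pairs $(\Lambda(\LL),\LL)$ with $\LL$ of this type form a semialgebraic
real analytic manifold. Its projection to the Grassmannian of $\Sym^n$ is an injective immersion.
The subspaces of this type have codimension
\begin{equation}\label{eq:codim}
\sum_{w<w'}\ell_wm_{w'}-\sum_{i<j}n_in_j .
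\end{equation}
\end{theorem}
\begin{proof}
The matrices $\Lambda$ with the given spectrum form one orbit of the orthogonal group, of dimension
$\sum_{i<j}n_in_j$. Fix such a $\Lambda$. The subspaces with the given numbers $\ell_w$ form one orbit
of the group of invertible linear maps of $\Sym^n$ that preserve every $\W_{\le w}$. The tangent space
of this orbit at $\LL$ consists of the linear maps $\LL\to\Sym^n/\LL$ that send each
$\LL\cap\W_{\le w}$ into $(\LL+\W_{\le w})/\LL$. The subspace $\LL+\W_{\le w}$ has codimension
$\sum_{w'>w}m_{w'}$. So the orbit has codimension $\sum_{w<w'}\ell_wm_{w'}$.

On this orbit $\gr\LL$ depends continuously on $\LL$, so Definition~\ref{def:exponent} selects an open
subset. The pairs in the statement thus form a homogeneous bundle over the orbit of $\Lambda$, with
this open subset as fiber. All the conditions are semialgebraic. The projection is injective by
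Theorem~\ref{thm:main}, and this gives \eqref{eq:codim}.

It remains to show that the differential of the projection is injective. Take a smooth curve of pairs
$(g(t)\Lambda g(t)^\top,\LL(t))$, with $g(t)$ orthogonal, $g(0)=I$ and $\LL(0)=\LL$. Suppose that the
projection onto $\LL(t)$ has zero derivative at $t=0$. Put $K=\dot g(0)$. We must show that $K$
commutes with $\Lambda$.

The intersections $\LL(t)\cap g(t)\W_{\le w}g(t)^\top$ have constant dimension. So each
$Z\in\LL\cap\W_{\le w}$ extends to a smooth curve $Z(t)\in\W_{\le w}$ with
$g(t)Z(t)g(t)^\top\in\LL(t)$. Differentiating gives
\begin{equation}\label{eq:tangent}
KZ+ZK^\top+\dot Z(0)\in\LL,\qquad\dot Z(0)\in\W_{\le w}.
\end{equation}
Let $K_\eta$ be the part of $K$ on the entries with $(\alpha_i-\alpha_j)/2=\eta$. The map
$Z\mapsto K_\eta Z+ZK_\eta^\top$ raises levels by $\eta$. Suppose that $K_\eta\ne0$ for some $\eta>0$,
and take the largest such $\eta$. The matrix in \eqref{eq:tangent} lies in $\W_{\le w+\eta}$, and its
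component of level $w+\eta$ is $K_\eta Z_w+Z_wK_\eta^\top$. This component is therefore in
$\LL_{w+\eta}$.

Thus $Z\mapsto K_\eta Z+ZK_\eta^\top$ preserves $\gr\LL$, and so does congruence by $\exp(K_\eta)$. Since
$\gr(\gr\LL)=\gr\LL$, the exponent matrix of $\gr\LL$ is $\Lambda$. By Theorem~\ref{thm:main}$(ii)$,
$\exp(K_\eta)$ preserves every $V_a$. Hence its $(i,j)$ entries vanish when $\alpha_i>\alpha_j$. But its
part on the entries with $(\alpha_i-\alpha_j)/2=\eta$ is $K_\eta\neq0$, a contradiction. So $K_\eta=0$ for
all $\eta>0$. As $K$ is skew-symmetric, $K=K_0$, which commutes with $\Lambda$.
\end{proof}

\begin{corollary}[Codimension of high singularity degree]\label{cor:cubic}
In every Grassmannian of $\Sym^n$, the subspaces of singularity degree at least $d$ lie in a
semialgebraic set of codimension at least $d(d+1)(d-7)/12$. The order $d^3$ cannot be improved.
\end{corollary}
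\begin{proof}
We may assume that $d\ge8$. By Theorems~\ref{thm:main}$(iii)$ and~\ref{thm:mediated}, such a subspace
has $a_0=0$, $a_r=1$ and $r\ge d$. Let $\chi$ be the indicator function of the set of weights. The
diagonal blocks of $M$ and $M'$ are nonzero. So $\ell_w\ge\chi(w)$ for $w<1$, and $m_w\ge\chi(w)$ for
$w>0$. For $w<w'$ it follows that
\[
\ell_wm_{w'}\ge\ell_w\chi(w')+\chi(w)m_{w'}-\chi(w)\chi(w').
\]
Let $\nu(w)$ be the smaller of the numbers of $a_i$ above $w$ and below $w$. Summing over $w<w'$ gives
\[
\sum_{w<w'}\ell_wm_{w'}\ge\sum_w\nu(w)\dim\W_w-\binom{r+1}{2}.
\]
For $i<j$, the block $(i,j)$ has dimension $n_in_j$, and at its level $\nu\ge1+\min(i,r-j)$. At the
level of the block $(i,i)$, $\nu=\min(i,r-i)$. Hence \eqref{eq:codim} is at least
\begin{align*}
\sum_{0\le i\le j\le r}\min(i,r-j)-\binom{r+1}{2}
&=\sum_{1\le k\le r/2}\binom{r-2k+2}{2}-\binom{r+1}{2}\\
&\ge\frac12\binom{r+1}{3}-\binom{r+1}{2}=\frac{r(r+1)(r-7)}{12}.
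\end{align*}
This expression increases for $r\ge7$, which proves the bound. The subspace of Appendix~\ref{app:sd} has
singularity degree greater than $d$ and lies in a Grassmannian of dimension $O(d^3)$. This proves
sharpness.
\end{proof}

The map from linearly independent data $(c,\A^*)$ to $\R c+\range\A^*$ is a submersion. So the same
bound holds for feasible instances of \eqref{eq:D} in the space of such data. In particular, a generic
smooth family with $k$ parameters meets only singularity degrees $O(k^{1/3})$, independently of $n$
and $m$.

\section{Comparison with other approaches}\label{sec:compare}
The algorithm of \cite{LMT} builds almost optimal solutions by adding large multiples of reducing
directions, one after another. It gives no guarantee on their size. Theorems~\ref{thm:growth}
and~\ref{thm:oracle} use the same oracle to produce solutions whose norm is within a constant factor
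of the smallest possible. They need more calls, and they use \cite{LMT} to identify the case and the
optimal value.

Sturm \cite{Sturm} bounds the diagonal blocks of an approximate solution by powers $\eps^{2^{-i}}$ along
a facial reduction sequence. Theorem~\ref{thm:main} gives matching upper and lower bounds in every
direction. Its item $(iii)$ is a counterpart of the result of \cite{SWW} that the number of distinct
rates is at least the singularity degree. The echelon forms of \cite{LP,PT,Pataki} depend on a choice of
reducing directions, while the exponent matrix is unique and treats $\LL$ and $\LL^\perp$
symmetrically. Bao, Ding, Feng and Li \cite{BDFL} stratify the space of \emph{variables} by inertia.
Theorem~\ref{thm:strata} concerns the space of \emph{instances}.

Several of our ideas have precedents elsewhere. The associated graded space and the automorphism
argument in Theorem~\ref{thm:strata} are modeled on the work of Kempf \cite{Kempf} and Hesselink
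\cite{Hesselink} in invariant theory. There the flag is selected by maximizing instability, whereas
here it is selected by two Slater conditions. Lemma~\ref{lem:balanced}$(i)$ is a version of the familiar
fact that central points are nearly maximal in every coordinate, used for linear programming by
Vavasis and Ye \cite{VY}. Mediated sets were introduced by Reznick \cite{Reznick} in the study of sums
of squares. Rapidly varying sequences were combined with quantifier elimination, as substitutes for
generic points, by Koiran \cite{Koiran}. The encoding of games in Appendix~\ref{app:games} follows
Allamigeon, Gaubert and Skomra \cite{AGS} and Bodirsky, Loho and Skomra \cite{BLS}.

\section{Concluding remarks}\label{sec:conclusion}
The exponent matrix contains the minimal faces on both sides, as its eigenspaces for $0$ and $1$. Its
other eigenvalues, together with the leading parts of the subspace, supply the rates that facial
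reduction leaves undetermined. An oracle for strongly feasible problems is enough to compute all of
this exactly.

We leave two questions open. Can the exponent matrix be computed with polynomially many queries of order
$O(n)$? Which types lie in the closure of a given type?

\appendix
\section{Two examples}

\subsection{Unbounded singularity degree with a fixed exponent}\label{app:sd}
Let $d\ge1$, and index rows and columns by $*,0,1,\dots,2d$. Define $\LL$ by
\[
X_{2d,2d}=0,\qquad X_{jj}=X_{j-1,j+1}\quad(1\le j\le2d-1),\qquad X_{00}=X_{*,d}.
\]
This is \eqref{eq:model} for $\alpha_*=0$ and $\alpha_j=\frac13+\frac{j}{3d}$. So these are the weights
of $\LL$, and the maximal range is the coordinate line of $*$. The smallest positive level is $1/6$. It
is the level of the entry $X_{*,0}$, which appears in no equation. Hence $\gamma(\LL)=1/6$. The proof of
Theorem~\ref{thm:error}, with $X_{**}$ in the role of $t$, shows that the system $X\in\LL$, $X_{**}=1$,
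$X\succeq0$ has $E(\delta)\asymp\delta^{1/6}$ for every $d$.

The quadratic forms in $\LL^\perp$ are
\[
y_0(v_0^2-v_*v_d)+\sum_{j=1}^{2d-1}y_j(v_j^2-v_{j-1}v_{j+1})+y_{2d}v_{2d}^2 .
\]
Suppose that such a form is nonnegative on the span of the coordinates $*,0,\dots,k$, where $k\ge d$.
There is no term in $v_*^2$, so $y_0=0$. Then there is no term in $v_0^2$, and successively
$y_1=\dots=y_{k-1}=0$. The restricted form is $y_kv_k^2$. So a facial reduction step can remove only the
coordinate $k$. The coordinates $2d,2d-1,\dots,d$ must be removed one at a time, and the singularity
degree is at least $d+1$. Sturm's bound gives an exponent of at most $2^{-d-1}$ for this system.

\subsection{Simple stochastic games}\label{app:games}
A simple stochastic game has two sinks, $0$ and $1$. Every other vertex $i$ has two successors $j,k$
and is labeled max, min or average. For a stopping game, the value vector $\omega$ is the unique fixed
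point in the unit cube of a monotone map $\Phi$ \cite{Condon}. This map assigns $0$ and $1$ to the
sinks. At the other vertices it takes the maximum, minimum or average over the successors.

Associate with the game the constraints $z\ge0$ and
\[
z_i\le2z_j,\ \ z_i\le2z_k\ \ \text{(max)},\qquad z_i\le z_j+z_k\ \ \text{(min)},\qquad
\begin{pmatrix}2z_j&z_i\\z_i&2z_k\end{pmatrix}\succeq0\ \ \text{(average)}.
\]
Write them as a block diagonal inequality $H(z)\succeq0$. The all-ones vector satisfies it strictly.
Apply Lemma~\ref{lem:interpolation} with $e=z_1$ and $u=z_i$, and call the resulting exponent $a_i$.

The vector with entries $\eps^{\omega_i}$ is feasible, so item $(i)$ of the lemma gives $a\le\omega$. The
curve in item $(ii)$ has $z_i(\eps)\asymp\eps^{a_i}$ and $a_1=1$. Substituting it into the constraints
gives $a\ge\Phi(a)$. The iterates $\Phi^k(a)$ then decrease to a fixed point, so $a\ge\omega$. Thus
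$a=\omega$.

If $0<\omega_i<1$, consider maximizing $-z_1$ subject to $H(z)\succeq0$ and $z_i=1$. By
Lemma~\ref{lem:interpolation}, as in the proof of Theorem~\ref{thm:growth}, the optimal value is $0$, it
is unattained, and $R(\delta)\asymp\delta^{-\omega_i/(1-\omega_i)}$. Computing the exponent of $R$ for
this SDP therefore gives the value of the game at vertex $i$.

\end{document}
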